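# Finding the Community Hierarchy of a Digraph in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the computation of the community hierarchy that Chan, Al-Bashabsheh, Tam and Zhao defined for weighted digraphs. Their algorithm solves one parametric maxflow problem per vertex. For a digraph of size $m$ with polynomially bounded integer weights, we show that ordinary maxflow problems of total size $m^{1+o(1)}$ suffice. Consequently, all communities and their exact strengths can be found deterministically in $m^{1+o(1)}$ time, which is optimal up to a subpolynomial factor. With randomization, the total size drops to $m\log^{O(1)}m$. The main tool is a recursive selection of a few vertices that meet every large set with little external influence.**

## I. Introduction

A web community is a set of nodes, each tied more strongly to the set than to the rest of the graph [2]. Cut-clustering [3] finds approximate web communities in undirected graphs. Chan, Al-Bashabsheh, Tam and Zhao [1] gave a formulation that also applies to digraphs and rewards internal connections. They proved that the communities obtained by varying a size penalty $\alpha$ form a hierarchy, and that $n$ parametric maxflow computations [4] find it, where $n$ is the number of vertices.

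However, this takes $nm^{1+o(1)}$ time even with almost-linear maxflow [5], although the output has size $O(n)$. For a single $\alpha$, the optimal cost reduces to a directed mincut, which Fleischmann, Li, Saranurak and Wang [6] recently computed in randomized almost-linear time. But the optimal cost can have up to $n$ linear pieces, and the hierarchy requires every minimal solution on every piece. We know of no earlier almost-linear algorithm for the hierarchy, randomized or deterministic. In this work we give a deterministic one.

Section II recalls the hierarchy and Section III states the results. Section IV selects the vertices, called hubs, from which communities are sought. Section V uses them to compute the hierarchy. Appendix A compares the method with earlier algorithms, and Appendix B contains the longer proofs.

## II. Preliminaries

Consider a digraph on a set $V$ of $n>1$ vertices with positive integer arc weights. Let $w(B,C)$ be the total weight of the arcs from $B$ to $C$. For a vector $y$, write $y(C):=\sum_{i\in C}y_i$.

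The cost in [1] is $(1-\beta)w(V\setminus C,C)-\beta w(C,C)$ for a given $\beta\in[0,1]$. This equals

$$f(C):=w(V\setminus C,C)+b(C) \tag{1}$$

with $b_i=-\beta w(V,i)$. We allow any integer vector $b$. A rational $\beta$ is handled by multiplying the cost by its denominator, which only rescales $\alpha$ below.

**Definition 1** ([1]) For $\alpha\in\mathbb R$, let

$$f_\alpha(C):=f(C)+\alpha|C|,\qquad \hat f(\alpha):=\min_{\emptyset\ne C\subseteq V}f_\alpha(C). \tag{2}$$

A minimizer in (2) is a *solution at* $\alpha$. Let $\mathcal M_\alpha$ be the family of inclusion-wise minimal solutions at $\alpha$, and $\mathcal M:=\bigcup_\alpha\mathcal M_\alpha$. A *community* is a non-singleton $C\in\mathcal M$. Its *strength* is $\sigma(C):=\sup\{\alpha\mid C\in\mathcal M_\alpha\}$. □

The function $\hat f$ is concave, piecewise linear and strictly increasing. The hierarchical structure [1, Theorem 1] follows from the next statement.

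**Proposition 1** *Let $X$ and $X'$ be intersecting solutions at $\alpha$ and $\alpha'\ge\alpha$, respectively. Then $X\cap X'$ is a solution at $\alpha'$. If $\alpha'>\alpha$, then $X'\subseteq X$. Hence any two members of $\mathcal M$ are nested or disjoint.* □

PROOF Submodularity gives, for all $X,X'\subseteq V$,

$$f_\alpha(X)+f_{\alpha'}(X')\ge f_\alpha(X\cup X')+f_{\alpha'}(X\cap X')+(\alpha'-\alpha)|X'\setminus X|. \tag{3}$$

For intersecting solutions, the first two terms on the right are at least the corresponding terms on the left. So they are equal to them, and the last term vanishes. ■

**Example 1** Take $\beta=1$ and the undirected graph formed by an edge $E$ of weight 5 and a disjoint triangle $F$ with edge weights 3. Then

$$\hat f(\alpha)=\min\{5\alpha-28,\ 3\alpha-18,\ 2\alpha-10,\ \alpha\}.$$

The communities $V,F,E$ have strengths $5,8,10$. At $\alpha=7$ the only solution is $F$, and the vertices outside it belong to both a weaker and a stronger community. Thus solving at one $\alpha$ does not divide the vertices between the smaller and the larger values of $\alpha$. □

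The *size* of a network is its number of vertices plus arcs, and $m$ is the size of the input. The *volume* $\mu_i$ of a vertex is one plus its number of incident arcs, so $\mu(V)\le2m$. With logarithms in base 2, put

$$N:=n+w(V,V)+\sum_i|b_i|,\qquad K:=2^{\lceil\sqrt{\log(2m)\log\log(2m)}\rceil}.$$

Then $m\le N$, any two values of $f$ differ by at most $N$, and $K=m^{o(1)}$.

We often minimize an incut function plus a modular term over the sets $X$ with $S\subseteq X\subseteq R$. One maxflow of size $O(\mu(R\setminus S))$ gives the smallest minimizer. To build the network, merge $S$ into the sink and the complement of $R$ into the source. Place the positive modular terms on source arcs and the absolute values of the negative ones on sink arcs. All maxflows are taken to be integral after clearing denominators.

## III. A faster solution

Our main result replaces the $n$ parametric computations of [1] by a subpolynomial overhead.

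**Theorem 1** *The dendrogram of all communities, with their exact strengths, can be computed deterministically by maxflow computations of total size*

$$mK^{O(1)}\log^2N$$

*with integer capacities at most $N^{O(1)}$. The number of further arithmetic operations, on $O(\log N)$-bit numbers, obeys the same bound.* □

By [5], a maxflow in a network of size $k$ with integer capacities at most $W$ can be found deterministically in $k^{1+o(1)}\log^{O(1)}(2W)$ time. This gives the following.

**Corollary 1** *The hierarchy can be computed deterministically in $m^{1+o(1)}\log^{O(1)}N$ time. For the cost in [1], this is $m^{1+o(1)}$ whenever the weights and the denominator of $\beta$ are polynomially bounded.* □

Randomization reduces the overhead further.

**Theorem 2** *If $N\le n^{O(1)}$, the same output can be computed with high probability by maxflow computations of total size $m\log^{O(1)}m$ and $m\log^{O(1)}m$ further time.* □

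The plan is to cut the range of $\alpha$ into $O(\log N)$ windows. Within a window, every community is a near-minimum cut of one rooted digraph. We enclose all these communities in regions of almost-linear total volume, and then solve one parametric problem inside each region.

## IV. Hubs

A *rooted digraph* has vertex set $V\cup\{s\}$, has $O(\mu_i)$ arcs at each $i\in V$, and has non-negative integer weights $c$ bounded by $N^{O(1)}$. Write

$$\bar X:=(V\cup\{s\})\setminus X,\qquad g(X):=c(\bar X,X).$$

In this section and Section V-A, we are given a positive integer $\lambda$ with

$$g(X)\ge\lambda\qquad\text{for all }\emptyset\neq X\subseteq V. \tag{4}$$

A *demand* is a vector of positive integers bounded by $N^{O(1)}$.

**Theorem 3** *There is a number $\Gamma=K^{O(1)}$ with the following property. For every demand $y$ with all $y_i\ge\lambda/(2m)$, one can deterministically find a set $H\subseteq V$ of* hubs *such that*

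$$|H|\le\Gamma\,\frac{y(V)}{\lambda}\qquad\text{and}\qquad g(X)\ge y(X)\quad\forall X\subseteq V\setminus H. \tag{5}$$

*The total size of the maxflow computations, and the further work, are $mK^{O(1)}$.* □

**Example 2** Suppose $s$ has an arc to vertex $0$, and $0$ has an arc to every other vertex of $V$, all of weight $\lambda$. Let $y_i=k\lambda/n$ with $2<k\le n$. Then $H=\{0\}$ satisfies (5). No set $H$ of at most $n/2$ leaves does, because $g(V\setminus H)=\lambda$. So uniform sampling does not find hubs. □

To find them, we let flow from the root and the hubs meet the demand. A subproblem may load its internal arcs heavily, but its entering arcs only lightly. Set

$$d:=1+\lfloor\log_{3/2}n\rfloor,\qquad Q:=Kd^3.$$

**Definition 2** Let $y$ be a demand on $U\subseteq V$, and let $\theta\in\{0,\dots,d\}$. A *$\theta$-plan* for $(U,y)$ consists of a set $H\subseteq U$ and non-negative integers $x_e$ on the arcs with head in $U$, such that:

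1) $x_e\le Qc_e$ if the tail of $e$ is in $U$, and $x_e\le\theta c_e$ otherwise;
2) $x(V\cup\{s\},i)-x(i,U)\ge y_i$ for all $i\in U\setminus H$.

Its *deficit* is $\Delta:=y(U)-x(\bar U,U)$. □

Summing the second condition gives

$$y(Y)\le h_{U,\theta}(Y):=Q\,c(U\setminus Y,Y)+\theta\,c(\bar U,Y)\qquad\forall Y\subseteq U\setminus H. \tag{6}$$

We use the function $h_{U,\theta}$ on all subsets of $U$.

**Proposition 2** *Let $T\subseteq U$, and let $X$ minimize $h_{U,\theta}-y$ over the subsets of $U\setminus T$. One maxflow of size $O(\mu(U))$ extends any $\theta$-plan $(H',x')$ for $(X,y)$ to a $\theta$-plan $(H'\cup T,x)$ for $(U,y)$ without decreasing the deficit.* □

The following procedure $\mathrm{Plan}(U,y,\ell)$ returns an $\ell$-plan, provided that $|U|<(3/2)^\ell$ and $\ell\le d$. It returns the empty plan if $U=\emptyset$.

1) Let $X$ minimize $h_{U,\ell}-y$ over the subsets of $U$, and put $M:=y(X)$.
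2) If $M\ge\lambda|X|$, which includes the case $X=\emptyset$, take the plan $(X,0)$ for $(X,y)$ and go to Step 6.
3) Call $\mathrm{Plan}(X,u,\ell)$ with the constant demand $u:=\lceil3KM/|X|\rceil$. Divide its hub set $T$ into $K$ groups $T_1,\dots,T_K$, each of size at most $\lceil|T|/K\rceil$. For each $j$, let $X_j$ minimize $h_{X,\ell-1}-y$ over the subsets of $X\setminus T_j$.
4) If some $j$ has $|X_j|\le\frac23|X|$, pick one and call $\mathrm{Plan}(X_j,y,\ell-1)$. Extend the result to $X$ by Proposition 2, adding the hubs $T_j$. Go to Step 6.
5) Otherwise let $Z$ be the first of the sets $Z_j:=X_1\cap\dots\cap X_j$ with $|Z_j|\le\frac23|X|$, and let $D:=X\setminus Z$. Compute, in this order,
$$(H_1,x_1):=\mathrm{Plan}\big(D,\ y+(\ell-1)c(\cdot,Z),\ \ell-1\big),$$
$$(H_2,x_2):=\mathrm{Plan}\big(Z,\ y+x_1(\cdot,D),\ \ell-1\big).$$
Take the plan $(H_1\cup H_2,\ x_1+x_2)$ for $(X,y)$.
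6) Extend the plan from $X$ to $U$ by Proposition 2, with $\theta=\ell$ and no added hubs.

In other words, we first find hubs for a demand about $3K$ times larger. Either a $1/K$ fraction of them settles a third of the vertices, or the $K$ failures combine into a balanced cut that is light in one direction. The analysis in Appendix B charges hubs to the deficit, so that demand passed from one subproblem to another is not paid for twice.

## V. Computation

### A. Divide-and-conquer

Following [11], call a non-empty $C\subseteq V$ *solid* if $g(B)>g(C)$ for every non-empty $B\subsetneq C$. A pair $(t,R)$ *covers* $C$ if $t\in C\subseteq R$. The volume of the pair is $\mu(R)$.

**Theorem 4** *Under (4), one can deterministically find pairs of total volume $mK^{O(1)}$ that cover every solid set $C$ with $g(C)\le2\lambda$. The total size of the maxflow computations, and the further work, are $mK^{O(1)}$.* □

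The recursion below is Quanrud's shrink-wrapping [7]. He makes its subproblems shrink by adding arcs from the root, which perturbs the cuts. Hubs make them shrink without changing any cut.

PROOF Scale $c$ and $\lambda$ by $\mu(V)$, and let $J:=\lceil\log n\rceil$. Put $H_0:=\emptyset$ and $H_J:=V$. For $0<j<J$, obtain $H_j$ from Theorem 3 with the demand $2^j\lambda\mu/\mu(V)$. Then, for $0\le j\le J$,

$$|H_j|\le\Gamma2^j,\qquad g(X)\ge2^j\lambda\frac{\mu(X)}{\mu(V)}\quad\forall X\subseteq V\setminus H_j, \tag{7}$$

where the case $j=0$ follows from (4).

For each $j<J$, run $\mathrm{Wrap}(V\setminus H_j,\ H_{j+1}\setminus H_j)$, where $\mathrm{Wrap}(R,T)$ is as follows:

1) Let $X$ minimize $g(X)-3\lambda|X\cap T|$ over $X\subseteq R$.
2) If $X\cap T=\emptyset$, stop. If $X\cap T=\{t\}$, output $(t,X)$ and stop.
3) Split $X\cap T$ into nearly equal halves $T',T''$, and run $\mathrm{Wrap}(X,T')$ and $\mathrm{Wrap}(X,T'')$.

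Let $C$ be solid with $g(C)\le2\lambda$. We claim that $C\subseteq X$ in any call where $C\subseteq R$ and $C$ meets $T$. By submodularity,

$$g(X\cup C)-g(X)\le g(C)-g(C\cap X).$$

If $C\cap X=\emptyset$, the right side is at most $2\lambda$, while adding $C$ to $X$ gains a vertex of $T$. If $\emptyset\ne C\cap X\ne C$, the right side is negative. Both cases contradict the choice of $X$, which proves the claim.

For some $j$, the set $C$ avoids $H_j$ and contains a vertex $t\in H_{j+1}$. Following $t$ down that recursion leads to a pair covering $C$.

For the cost, comparison with the empty set gives $g(X)\le3\lambda|X\cap T|$. By (7),

$$\mu(X)\le3\cdot2^{-j}\mu(V)\,|X\cap T|.$$

The sets $X\cap T$ at one depth are disjoint subsets of $H_{j+1}$, so the sets $X$ at that depth have total volume at most $6\Gamma\mu(V)$. Each is the input of at most two calls. There are $O(\log n)$ depths and $O(\log n)$ values of $j$. ■

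### B. Sweeping the parameter

A *list* is an ordered subset of $V$. A family of lists *captures* $\alpha$ if every member of $\mathcal M_\alpha$ is a prefix of some list. The following standard form of parametric mincut (see [12], [13]) turns pairs into lists.

**Proposition 3** *Let $S\subseteq R\subseteq V$, and let $C(\alpha)$ be the smallest minimizer of $f_\alpha$ over $S\subseteq X\subseteq R$. One can order $R$ so that every $C(\alpha)$ is a prefix, and find the values of $\alpha$ where $C(\alpha)$ changes. The total maxflow size and the further work are $O(\mu(R)\log N)$.* □

If $(t,R)$ covers $C\in\mathcal M_\alpha$, then $C=C(\alpha)$ for $S=\{t\}$. Hence $C$ is a prefix of the resulting list.

Let $\alpha_0$ be the zero of $\hat f$, and define

$$\alpha_k:=\alpha_0+\frac{2^{k-1}}{2n^2}\qquad\text{for }k\ge1.$$

**Proposition 4** *With total maxflow size and further work $O(m\log N)$, one can find*

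1) *the number $\alpha_0$, which lies in $[-N,N]$ and has denominator at most $n$;*
2) *a rooted digraph whose incut function is $f_{\alpha_0}$, up to scaling by that denominator;*
3) *lists of total volume $O(m)$ that capture every $\alpha\le\alpha_1$.* □

### C. Building the dendrogram

The lists may contain repeated solutions and non-minimal ones, and writing out all prefixes could take quadratic time. This can be avoided.

**Proposition 5** *Given lists of total volume $L$ that capture every $\alpha\in\mathbb R$, the dendrogram and all strengths can be computed with $O((L+n)\log n)$ operations.* □

PROOF (THEOREM 1) Start with the lists of Proposition 4. Suppose the current lists capture every $\alpha\le\alpha_k$. Evaluating their prefixes gives $\lambda:=\hat f(\alpha_k)>0$ exactly.

Add an arc of weight $\alpha_k-\alpha_0$ from $s$ to every vertex of the digraph representing $f_{\alpha_0}$. Its incut function becomes $g=f_{\alpha_k}$, which satisfies (4). Scaling by at most $2n^3$ makes the weights and $\lambda$ integral.

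Consider $\alpha\in[\alpha_k,\alpha_{k+1}]$ and $C\in\mathcal M_\alpha$. Since $\hat f$ is concave and vanishes at $\alpha_0$,

$$g(C)\le\hat f(\alpha)\le\frac{\alpha-\alpha_0}{\alpha_k-\alpha_0}\,\lambda\le2\lambda. \tag{8}$$

For every non-empty $B\subsetneq C$, the minimality of $C$ gives

$$g(B)-g(C)=f_\alpha(B)-f_\alpha(C)+(\alpha-\alpha_k)|C\setminus B|>0.$$

So $C$ is solid, and Theorem 4 covers it. Applying Proposition 3 to each pair yields lists that capture the whole window $[\alpha_k,\alpha_{k+1}]$.

After $O(\log N)$ windows we have $\alpha_k>N$. For every $\alpha>N$, the solutions are the singletons of least cost $f$, so all $\alpha$ are now captured. Proposition 5 finishes the computation. Each window costs $mK^{O(1)}\log N$, which gives the stated bound. ■

## Appendix A: Comparison with other algorithms

For $b\ge0$ and $\alpha=0$, problem (2) is the rooted mincut problem. Cen et al. [8] solved it in $\sqrt n\,m^{1+o(1)}$ time. Almost-linear approximations were given in [7], [14], and an almost-linear exact algorithm in [6]. These algorithms are randomized and return one cut for one cost function. Theorem 1 is deterministic and finds the minimal solutions over all $\alpha$. Theorem 2 combines the tree sampling of [6] and the centroid technique of [8] with our sweep over $\alpha$.

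The closest result on hierarchies is that of Chandrasekaran and Sagar [9], which improves on [10]. They compute the canonical cut hierarchy of an undirected graph in randomized almost-linear time. That is a different hierarchy. Its optimum at each parameter is a partition of $V$, which allows a recursion by restriction and contraction. Example 1 shows the obstacle to that recursion here.

Two further ideas have precedents. Passing to a residual network to obtain a directed mincut problem is used for arboricity in [10], following Gabow. Li and Panigrahi [15] thin a set of terminals deterministically with the help of sparse cuts, using expander decompositions of undirected graphs. The procedure in Section IV is in that spirit, but it works in digraphs and needs only maxflows.

## Appendix B: Proofs

PROOF (PROPOSITION 2) Let $B:=U\setminus X$, and put $y'_i:=y_i+x'(i,X)$ for $i\in B$. For $Y\subseteq B\setminus T$, comparing $X$ with $X\cup Y$ gives

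$$y(Y)+Q\,c(Y,X)\le Q\,c(B\setminus Y,Y)+\theta\,c(\bar U,Y).$$

The left side is at least $y'(Y)$, because $\theta\le Q$.

By the max-flow min-cut theorem, a flow with sources $\bar U\cup T$ therefore meets the demand $y'$ on $B$ exactly. It uses only arcs inside $B$, with capacities $Qc$, and arcs from $\bar U$ to $B$, with capacities $\theta c$. Add this flow to $x'$, and put zero on the arcs from $X$ to $B$. The result is a $\theta$-plan with hubs $H'\cup T$.

The new flow draws at most $y'(B)=y(B)+x'(B,X)$ from $\bar U$. So the deficit is at least $y(X)-x'(B,X)-x'(\bar U,X)$, which is the deficit of $(H',x')$. ■

PROOF (THEOREM 3) Say that a call has *rank* $r\ge0$ if all its demands are at least $\lambda K^{-r}$. A call of rank $0$ makes no recursive call, by Step 2. In a call of rank $r\ge1$, the call in Step 3 has rank $r-1$. The calls in Steps 4 and 5 have rank $r$, since their demands are no smaller, and they have a smaller $\ell$. We may therefore use induction on $(r,\ell)$. If $U$ or $X$ is empty, the returned plan has no hubs and a non-negative deficit. So assume $X\ne\emptyset$, and hence $\ell\ge1$.

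*Validity.* Comparison with the empty set in Step 1 gives

$$M\ge h_{U,\ell}(X)\ge\ell\,g(X)\ge\lambda. \tag{9}$$

In the same way, Step 3 gives $Q\,c(X\setminus X_j,X_j)\le M$ for each $j$. An arc from $X\setminus Z_j$ to $Z_j$ enters at least one of $X_1,\dots,X_j$. Hence

$$Q\,c(X\setminus Z_j,Z_j)\le KM. \tag{10}$$

The set $Z_K$ avoids $T$. By (6), (9) and (10),

$$u|Z_K|\le h_{X,\ell}(Z_K)\le KM+\ell g(X)\le2KM.$$

Thus $|Z_K|\le\frac23|X|$, and the set $Z$ of Step 5 exists.

In Step 5, each $X_j$ omits fewer than $|X|/3$ vertices of $X$. As $Z$ is the first intersection of size at most $\frac23|X|$, we have $|Z|>|X|/3$. So every call in Steps 4 and 5 is on at most $\frac23|X|<(3/2)^{\ell-1}$ vertices, as required.

In Step 5, the flow $x_2$ takes at most $(\ell-1)c(i,Z)$ from each $i\in D$. The flow $x_1$ takes exactly $x_1(i,D)$ from each $i\in Z$. These amounts were added to the demands, so the sum is an $(\ell-1)$-plan for $(X,y)$. Steps 2 and 4 also give $(\ell-1)$-plans for $(X,y)$. Any such plan is an $\ell$-plan, so Step 6 applies.

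*Number of hubs.* Let $A_r:=(5d^2)^r$, and define

$$a(0,\ell):=1,\qquad a(r,\ell):=5d\ell A_{r-1}\quad\text{for }r\ge1.$$

Then $a(r,\ell)\le A_r$. We show that a call of rank $r$ returns a plan with $\Delta\ge0$ and

$$\lambda|H|\le a(r,\ell)\,\Delta. \tag{11}$$

Step 6 adds no hubs and does not decrease the deficit. It suffices to prove (11) for the $(\ell-1)$-plan on $X$, whose deficit we now denote by $\Delta$. By (9),

$$\Delta\ge M-(\ell-1)g(X)\ge M/\ell\ge M/d. \tag{12}$$

In Step 2 we have $\lambda|H|\le M=\Delta$, as required.

In Step 3, the demands are positive integers, so $M\ge|X|$ and $u|X|\le4KM$. A deficit is at most the total demand, so induction gives $\lambda|T|\le4KA_{r-1}M$. By (9) and (12),

$$\lambda|T_j|\le4A_{r-1}M+\lambda\le5dA_{r-1}\Delta.$$

In Step 4, the recursive plan has deficit at most $\Delta$ by Proposition 2. Therefore

$$\lambda|H|\le a(r,\ell-1)\Delta+5dA_{r-1}\Delta=a(r,\ell)\Delta.$$

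In Step 5, the two deficits are

$$\begin{aligned}\Delta_1&=y(D)+(\ell-1)c(D,Z)-x_1(Z,D)-x_1(\bar X,D),\\ \Delta_2&=y(Z)+x_1(Z,D)-x_2(D,Z)-x_2(\bar X,Z).\end{aligned}$$

By (10) and (12),

$$\Delta_1+\Delta_2\le\Delta+d\,c(D,Z)\le\Delta+M/d^2\le(1+1/d)\Delta.$$

Since $(\ell-1)(1+1/d)\le\ell$, induction again gives (11).

Now run $\mathrm{Plan}(V,Qy,d)$. This call has rank $r_0:=\lceil\log_K(2m)\rceil$. Since $h_{V,d}\le Qg$, inequalities (6) and (11) give (5) with $\Gamma:=Q(5d^2)^{r_0}$. The choice of $K$ gives $r_0\log(5d^2)=O(\log K)$, so $\Gamma=K^{O(1)}$.

*Cost.* Apart from recursion, a call uses at most $K+3$ maxflows of size $O(\mu(U))$ and $O(K\mu(U))$ further work.

Let $n_r$ be the largest number of calls containing a fixed vertex in the recursion of a rank-$r$ call. Through Steps 4 and 5, the vertex follows a single chain of at most $d$ calls. Each of them makes at most one call in Step 3. Thus $n_0\le1$ and $n_r\le d(1+n_{r-1})$, so $n_r\le(2d)^r$. The total cost is $O(mK(2d)^{r_0})=mK^{O(1)}$.

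Finally, a call recurses only if $M<\lambda n$. Every recursive call therefore has total demand at most $4K\lambda n+d\,c(V,V)$, and all numbers remain bounded by $N^{O(1)}$. ■

PROOF (PROPOSITION 3) By (3), $C(\alpha)$ shrinks as $\alpha$ grows. Also $C(-N-1)=R$ and $C(N+1)=S$. Among the minimizers at $\alpha$, the set $C(\alpha)$ has the least size, so $C(\cdot)$ is constant immediately to the right of $\alpha$. It changes only where two lines $f(X)+\alpha|X|$ cross. Such points are fractions with denominator at most $n$, and distinct ones are at least $1/n^2$ apart.

Bisect $[-N-1,N+1]$ repeatedly, discarding any interval $[p,p']$ with $C(p)=C(p')$. The set at the midpoint lies between $C(p')$ and $C(p)$, so one maxflow of size $O(\mu(C(p)\setminus C(p')))$ finds it. These differences are disjoint at each depth.

After $O(\log N)$ halvings, every remaining interval is shorter than $1/n^2$. It then contains a single change, located where the lines of its two end sets cross. List $S$ first, followed by the differences from right to left. ■

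PROOF (PROPOSITION 4) We have $\alpha_0=\max_{C\ne\emptyset}(-f(C)/|C|)$, which gives its range and denominator. Apply Proposition 3 with $S=\emptyset$ and $R=V$. The set $C(\alpha)$ is non-empty exactly when $\alpha<\alpha_0$, and then $\mathcal M_\alpha=\{C(\alpha)\}$. This yields $\alpha_0$ and one list capturing every $\alpha<\alpha_0$.

Let $p_i:=b_i+\alpha_0$, with positive and negative parts $p_i^+$ and $p_i^-$. Add to the input digraph a source $s$, a sink $z$, arcs $(s,i)$ of capacity $p_i^+$, and arcs $(i,z)$ of capacity $p_i^-$. The cut with sink side $C\cup\{z\}$ has capacity $f_{\alpha_0}(C)+p^-(V)$. Since $f_{\alpha_0}\ge0$, a maxflow saturates every arc into $z$, and the residual capacity of this cut is $f_{\alpha_0}(C)$. Deleting $z$ and the arcs into $s$ from the residual network gives the rooted digraph.

The members of $\mathcal M_{\alpha_0}$ are the minimal non-empty subsets of $V$ with no entering arc of positive weight. Ignoring zero-weight arcs, these are the strongly connected components in $V$ with no entering arc. Make each one a list.

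No breakpoint of $\hat f$ lies in $(\alpha_0,\alpha_1]$, by the spacing of fractions with denominator at most $n$. A solution in that interval is therefore a solution of least size at $\alpha_0$. So it is one of these components. ■

PROOF (PROPOSITION 5) Compute the cost $f$ of all non-empty prefixes incrementally, in $O(L)$ operations. The lower envelope of their lines is $\hat f$.

Call $X$ *optimal* if it is a solution at some $\alpha$. These values of $\alpha$ form a closed interval with ends $\mathrm{lo}(X)\le\mathrm{hi}(X)$, possibly infinite, which can be read from the envelope. Optimal sets of equal size have the same interval. For optimal sets of different sizes,

$$|Y|<|X|\quad\Longrightarrow\quad\mathrm{hi}(X)\le\mathrm{lo}(Y). \tag{13}$$

If $\mathrm{lo}(X)<\mathrm{hi}(X)$, then (13) shows that $X\in\mathcal M_\alpha$ for every real $\alpha\in[\mathrm{lo}(X),\mathrm{hi}(X))$. If both ends equal $\alpha$, then (13) shows that a proper subset $Y$ is a solution at $\alpha$ exactly when it is optimal with $\mathrm{lo}(Y)=\alpha$. In both cases, $X\in\mathcal M$ if and only if no optimal proper subset has the same value of $\mathrm{lo}$. A community $X$ has strength $\mathrm{hi}(X)$.

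In each list, keep only the shortest optimal prefix for each value of $\mathrm{lo}$. No member of $\mathcal M$ is lost. Process all kept prefixes by increasing size, so that $\mathrm{lo}$ is non-increasing. *Accept* $X$ unless it meets an already accepted set $Y$ with $\mathrm{lo}(Y)=\mathrm{lo}(X)$.

By induction, this accepts each member of $\mathcal M$ once and nothing else. Indeed, if such a $Y$ meets $X$, then $Y\subseteq X$ by Proposition 1 and the minimality of $Y$. (If $\mathrm{lo}=-\infty$, both sets are $V$.) So $X$ is a repetition or lies outside $\mathcal M$. Conversely, every repetition and every optimal set outside $\mathcal M$ contains such a $Y$.

To perform the test, maintain the maximal accepted sets in a union-find structure, labelled by $\mathrm{lo}$. Since $\mathrm{lo}$ is non-increasing, the label of a vertex's class tells whether the vertex lies in an accepted set with the current value.

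Let $t$ be the first vertex of the list of $X$, and let $X'$ be the preceding kept prefix of that list, or $\emptyset$ if there is none. If $X'\ne\emptyset$, then $\mathrm{lo}(X')>\mathrm{lo}(X)$. By Proposition 1, an accepted $Y$ with $\mathrm{lo}(Y)=\mathrm{lo}(X)$ that meets $X'$ contains $X'$, and hence $t$. It is therefore enough to inspect $t$ and the vertices of $X\setminus X'$.

When $X$ is accepted, merge the class of $t$ with the classes of the vertices of $X$ beyond the last accepted prefix of its list. Every earlier accepted set that meets $X$ lies inside it, so the new class is exactly $X$. The merged classes are its children in the dendrogram. Each list is scanned a constant number of times, which gives the bound. ■

PROOF (THEOREM 2) We use two results on arborescences, that is, spanning trees directed away from $s$.

1) Under (4), the vector $c/\lambda$ dominates a convex combination of indicator vectors of arborescences [16].
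2) Given an arborescence $F$ and a vector $q$ dominating such a combination, one can sample an arborescence $F'$ with $\mathbb E[\mathbf 1_{F'}\mid F]\le(\mathbf 1_F+q)/2$. This takes one maxflow of size $m\log^{O(1)}m$ and $m\log^{O(1)}m$ further time [6, Lemma 2.2].

Follow the proof of Theorem 1, but divide each window into four equal parts, and define $g$ and $\lambda$ at the left end of each part. The argument for (8) now gives $g(C)\le\frac54\lambda$ for every minimal solution $C$ in that part.

Starting from any arborescence, sample $\lceil\log(4n)\rceil$ times in succession with $q=c/\lambda$. The expected number of arcs of the last arborescence that enter $C$ is at most $\frac54+\frac14$. This number is a positive integer, so it equals one with probability at least $\frac12$. In that event, $C$ is connected in the underlying tree.

Delete $s$ from the tree. For each component $R$, output $(t,R)$, where $t$ is a centroid of $R$, and recurse on the components of $R\setminus\{t\}$. Component sizes halve at each step, so these pairs have total volume $O(m\log n)$. Every connected set is covered by the pair of the first centroid chosen from it.

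Since $|\mathcal M|<2n$, taking $O(\log n)$ independent trees per part covers all the required sets with high probability, given that the earlier parts succeeded. A union bound over the $O(\log N)$ parts shows that all succeed with high probability. Use these pairs in place of those from Theorem 4. Propositions 3–5 then give the stated cost. ■
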